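# Almost sure variation exponents of composite schemes for variational inequalities over equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be the set of common solutions of an equilibrium problem and a variational inclusion in a Hilbert space $H$. Let $G=F-\gamma f$ be the strongly monotone operator considered by Yao, Kang, Cho and Liou. Given a load $u\in H$, their implicit and explicit schemes converge strongly to the point $\tilde x\in\Omega$ with

$$\langle G\tilde x-u,\,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega .$$

We determine how much the schemes can oscillate on the way. Suppose that $H$ is separable and $G$ is $C^1$. Let $\kappa(x)$ be the essential norm of the skew part of $G'(x)$, normalized by the symmetric part. For all loads outside a Gaussian null set, the implicit scheme has finite $q$-variation whenever

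$$q>\pi/\operatorname{arccot}\kappa(\tilde x).$$

The same holds for the explicit scheme with steps $c(n+1)^{-b}$, $0<b<1$, and a block version holds for all vanishing nonsummable steps. In infinite dimensions the exponent is exact for each individual $C^1$ operator: for every distribution of the load, some feasibility problem makes all smaller exponents fail almost surely. Without differentiability, we prove a mean jump inequality and bound the Hausdorff dimension of finite-dimensional sections of the set of exceptional loads. Exceptional loads do occur.

**MSC:** 47J25; 47H05; 47H09; 49J40

**Keywords:** variational inequality; composite scheme; $q$-variation; essential norm; Gaussian null set

## 1 Introduction

Selecting one point from the solution set of another problem often leads to a variational inequality. Let $\Omega$ be the set of common solutions of an equilibrium problem and a variational inclusion. Let $F$ be strongly positive with coefficient $\rho$, and let $f$ be a $\tau$-contraction with $\gamma\tau<\rho$. Put $G=F-\gamma f$ and $G_u=G-u$. The problem is to find $\tilde x=\tilde x(u)\in\Omega$ such that

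$$\langle G_u\tilde x,\,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.1}$$

The load $u$ only adds a constant to $f$, so it does not change the class of problems. With $T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B)$, Yao, Kang, Cho and Liou [1] proved the strong convergence of

$$x_t=(I-tG_u)Tx_t\qquad\text{and}\qquad x_{n+1}=(I-\alpha_nG_u)Tx_n.\tag{1.2}$$

For the second scheme they assumed $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$.

These schemes belong to the hybrid steepest descent and viscosity methods [2–4]. The ratio condition is known to be unnecessary for averaged mappings (see [5, 6]), and we claim no novelty for removing it. Less is known about the manner of convergence. For a constant anchor, Halpern's argument [7] gives finite quadratic variation of the regularization path, whose length can be infinite even in the plane [8]. For general contractions, the closest work is that of Körnlein [9] and Kohlenbach and Pinto [10]. They obtain rates of metastability by nesting constant-anchor estimates to a depth that grows with the accuracy, which gives no variation exponent.

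We strengthen strong convergence to finite $q$-variation. This limits the number of $\varepsilon$-fluctuations to $O(\varepsilon^{-q})$ and requires no error bound for $\Omega$. Our main finding is that, for almost every load, no finite-dimensional part of $G$ contributes to the exponent. For a $C^1$ operator on a separable infinite-dimensional space, we identify exactly what remains (Theorems 3.2 and 3.6). In particular, every $q>2$ is admissible for almost every load if $F$ is self-adjoint and $f$ is $C^1$ with compact derivatives, however close $\gamma\tau$ is to $\rho$. Theorem 3.5 transfers the estimates to the explicit scheme, in full for power steps and in block form for general steps.

Several tools come from elsewhere. Passing between jump counts and variation is standard in harmonic analysis [11], as is the use of Frostman measures for exceptional sets [12]. Lemma 2.4 uses the Grünwald–Letnikov fractional difference, and Lemma 2.7 uses Young's point-removal argument [13]. The model curve (3.7) is a complex form of the screw lines of [14]. The last example was suggested by the vertical curves in the Heisenberg group studied by Antonelli and Young [15].

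## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $P_D$ is the projection onto a closed convex set $D$. The letter $C$ denotes constants that may change from line to line.

Let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous, and let $\Theta:H\times H\to\mathbb R$ satisfy the hypotheses of [1]:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (H5) for each $x$ and $\mu>0$, some $y_x$ satisfies $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\mu^{-1}\langle y_x-z,z-x\rangle<0$ for all $z$ outside a bounded set.

We write $EP$ for the set of points $x$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in H.$$

For a maximal monotone $R$, put $J_{R,\lambda}=(I+\lambda R)^{-1}$. This mapping is firmly nonexpansive, and $I(A,R):=(A+R)^{-1}0$ is the fixed point set of $J_{R,\lambda}(I-\lambda A)$. A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

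**Lemma 2.1** [16] *For each $x\in H$ and $\mu>0$, exactly one point $z=S_\mu x$ satisfies*

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\mu^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in H.$$

*The mapping $S_\mu$ is firmly nonexpansive, and $\operatorname{Fix}(S_\mu(I-\mu B))=EP$.*

**Lemma 2.2** [17, Chapter 4] *Firmly nonexpansive mappings are averaged. So is $I-\lambda A$ when $A$ is $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$. If $T_1,T_2$ are averaged, so is $T_1T_2$, and $\operatorname{Fix}(T_1T_2)=\operatorname{Fix}T_1\cap\operatorname{Fix}T_2$ whenever this intersection is nonempty. An averaged mapping $T$ is nonexpansive, and for some $c>0$,*

$$\|Tx-x^*\|^2\le\|x-x^*\|^2-c\|x-Tx\|^2,\quad\forall x\in H,\ x^*\in\operatorname{Fix}T.$$

Let $w=\{w_t\}\subset H$ be indexed by a set of real numbers. Consider finite systems of intervals $[s_i,t_i]$ with disjoint interiors and endpoints in that set. For $q\ge1$ and $\varepsilon>0$, define

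$$V_q(w)=\sup\Big(\sum_i\|w_{t_i}-w_{s_i}\|^q\Big)^{1/q},\qquad N_\varepsilon(w)=\sup\#\{i:\|w_{t_i}-w_{s_i}\|>\varepsilon\}.$$

For $q\ge2$, the definitions give

$$N_\varepsilon(w+e)\le N_{\varepsilon/2}(w)+4\varepsilon^{-2}V_2(e)^2,\qquad V_q(w+e)\le V_q(w)+V_2(e),\tag{2.1}$$

$$V_q(w)^q\le(\operatorname{diam}w)^qN_1(w)+\sum_{j\ge1}2^{(1-j)q}N_{2^{-j}}(w).\tag{2.2}$$

We also have

$$\tfrac12\|x-y\|^2\le\big\|\,\|x\|x-\|y\|y\,\big\|\le(\|x\|+\|y\|)\|x-y\|.\tag{2.3}$$

The first inequality follows by taking the inner product with $x-y$. It implies $V_2(e)^2\le2V_1(\|e\|e)$.

If each $w_t$ depends continuously on $u$, then $V_q(w)$ and $N_\varepsilon(w)$ are lower semicontinuous in $u$, and hence Borel. In a separable space, *almost every $u$* means every $u$ outside a Borel set that is null for all nondegenerate Gaussian measures [18]. In finite dimensions this is the Lebesgue notion.

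**Definition 2.3** Let $0\le k<1$ and $p_k=\pi/\arccos k$. An operator $G_0:H\to H$ is *of class $k$* if

$$W^*G_0W=F_0-h,$$

where $W$ is bounded, linear and invertible, $F_0\ge I$ is bounded and self-adjoint, and $h$ is $k$-Lipschitz.

An *$(E,k)$-splitting* of $G$ is a decomposition $G=G_0-g$, where $G_0$ is of class $k$, $E$ is a finite-dimensional subspace and $g:H\to E$ is Lipschitz. We write $k_*(G)$ for the infimum of $k$ over all splittings.

Operators of class $k$ are strongly monotone and Lipschitz, and subtracting a load preserves the class. Conversely, let $G$ be $\eta$-strongly monotone and $L$-Lipschitz. Expanding the square gives

$$\operatorname{Lip}(I-tG)\le\sqrt{1-\eta t}\le1-\eta t/2,\qquad0<t\le\eta/L^2.\tag{2.4}$$

Thus $G$ is of some class $k<1$, with $W=\sqrt t\,I$ and $F_0=I$.

A sequence $\{z_i\}$ is a *$G$-chain* if $\langle Gz_i,z_j-z_i\rangle\ge0$ whenever $i<j$.

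**Lemma 2.4** *Let $G_0$ be of class $k$, with zero $o$. Every $G_0$-chain $z_1,\dots,z_n$ satisfies*

$$\sum_{i<n}\|z_{i+1}-z_i\|^2\le\frac{4\pi e\|W\|^2}{1-k}\,n^{1-2/p_k}\max_i\langle G_0z_i,z_i-o\rangle.$$

*Proof* After an affine change of variables, we may assume $W=I$, $o=0$ and $h(0)=0$. Put $z_i=0$ for all other integers $i$. Let $a=2/p_k\in(0,1]$ and write

$$(1-\zeta)^a=1-\sum_{m\ge1}c_m\zeta^m.$$

Then $c_m\ge0$ and $\sum c_m=1$. For finitely supported sequences, define

$$Q(y,z)=\sum_{i\in\mathbb Z}\sum_{m\ge1}c_m\langle y_i,z_i-z_{i+m}\rangle.$$

In $Q(G_0z,z)$, only terms with $1\le i\le n<i+m$ can be positive. Their total weight is the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{a-2}$, which is $\prod_{j=1}^{n-1}(1+\frac{1-a}j)\le en^{1-a}$. Hence

$$Q(G_0z,z)\le en^{1-a}\max_i\langle G_0z_i,z_i\rangle.\tag{2.5}$$

Put $y_i=h(z_i)$. The identity $Q(z,z)=\frac12\sum_{i,m}c_m\|z_i-z_{i+m}\|^2$ holds for every finitely supported sequence. Applying it to $y$ and to $(F_0-I)^{1/2}z$ gives

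$$Q(y,y)\le k^2Q(z,z),\qquad Q(G_0z,z)\ge Q(z,z)-Q(y,z).$$

The Fourier multiplier of $Q$ is $\psi(\xi)=(1-e^{\mathrm i\xi})^a$, $|\xi|\le\pi$. Its real part is $|\psi|\cos\phi$, where $\phi=a(\pi-|\xi|)/2$. We integrate with respect to $d\xi/2\pi$. For $k>0$, Parseval's identity and the arithmetic–geometric mean inequality give

$$Q(y,z)\le\frac{Q(y,y)}{2k^2}+\frac{k^2}2\int\frac{|\psi|}{\cos\phi}\|\hat z\|^2.$$

Since $\cos\phi\ge\cos(a\pi/2)=k$, it follows that

$$Q(G_0z,z)\ge\frac12\int|\psi|(\cos\phi-k)\|\hat z\|^2.$$

This also holds for $k=0$, since then $y=0$.

By concavity, $\cos\phi-k\ge(1-k)|\xi|/\pi$. Moreover, $|\psi|\ge\frac12|1-e^{\mathrm i\xi}|$ and $|\xi|\ge|1-e^{\mathrm i\xi}|$. Therefore

$$Q(G_0z,z)\ge\frac{1-k}{4\pi}\sum_i\|z_{i+1}-z_i\|^2.$$

Combining this with (2.5) proves the lemma. □

In the next two lemmas, $M:H\to H$ is monotone and Lipschitz with a zero $x^*$, and $G$ is any $\eta$-strongly monotone Lipschitz operator. Fix $t_0>0$. The *regularization path* $z(u)=\{z_t(u)\}_{0<t\le t_0}$ consists of the unique solutions of

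$$Mz_t+tG_uz_t=0.$$

**Lemma 2.5** *We have*

$$\|z_t(u)-x^*\|\le\|G_ux^*\|/\eta,\qquad\|z_t(u)-z_t(u')\|\le\|u-u'\|/\eta,\tag{2.6}$$

$$s\eta\|z_s-z_t\|^2\le(t-s)\langle G_uz_t,z_s-z_t\rangle,\qquad s<t.\tag{2.7}$$

*If $G$ is of class $k$, then $N_\varepsilon(z(u))\le C\varepsilon^{-p_k}$, uniformly for bounded $u$. As $t\to0$, the path converges strongly to the solution of the variational inequality for $G_u$ on $M^{-1}0$.*

*Proof* Monotonicity of $M$ gives

$$\langle G_uz_t,x^*-z_t\rangle\ge0,\qquad\langle tG_uz_t-sG_uz_s,z_s-z_t\rangle\ge0,$$

and $\langle G_uz_t(u)-G_{u'}z_t(u'),z_t(u)-z_t(u')\rangle\le0$. Strong monotonicity of $G$ now yields (2.6) and (2.7).

By (2.7), points of the path listed with $t$ decreasing form a $G_u$-chain. Lemma 2.4, applied to the $2N$ endpoints of $N$ jumps, gives $N\varepsilon^2\le CN^{1-2/p_k}$. This is the jump bound.

Since $G$ is of some class, the path is Cauchy. Its limit is a zero of $M$. The first inequality of the proof holds for every zero $x^*$, so the limit solves the variational inequality. □

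The next lemma removes the finite-dimensional part of the operator.

**Lemma 2.6** *Let $G$ have an $(E,k)$-splitting, and let $0\le\sigma\le d:=\dim E$. Let $\nu$ be a Borel measure with bounded support in a translate of $E$, giving mass at most $r^\sigma$ to every ball of radius $r$. Then*

$$\int N_\varepsilon(z(u))\,d\nu(u)\le C\varepsilon^{-(p_k+d-\sigma)},\qquad0<\varepsilon\le1.$$

*For $q>p_k$, the set $\{u:V_q(z(u))=\infty\}$ meets each translate of $E$ in a set of Hausdorff dimension at most $d+p_k-q$. It is empty if this number is negative.*

*Proof* Write $G=G_0-g$, and let $Z_t(v)$ be the path of $G_0$ with load $v$. Define

$$v_t(u)=u+g(z_t(u)),\qquad U_t(v)=v-g(Z_t(v)).$$

Uniqueness of the paths gives

$$z_t(u)=Z_t(v_t(u)),\qquad U_t(v_t(u))=u,\qquad Z_t(v)=z_t(U_t(v)).$$

By (2.6), the maps $U_t$ are uniformly Lipschitz. For $u\in\operatorname{supp}\nu$, the points $v_t(u)$ lie in a fixed bounded subset of a translate of $E$. For $0<\delta\le1$, choose a $\delta$-net $\mathcal N$ of this subset with at most $C\delta^{-d}$ points.

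Fix $v\in\mathcal N$. The path $Z(v)$ is continuous by (2.7). Starting at $t_0$, cut it whenever it reaches distance $\delta$ from its value at the preceding cut. By Lemma 2.5, this divides $(0,t_0]$ into at most $C\delta^{-p_k}$ intervals $J$, on each of which $Z(v)$ has diameter at most $2\delta$.

Call each pair $(v,J)$ a *cell*. There are at most $C\delta^{-d-p_k}$ cells. For each cell, choose $t_J\in J$ and call $U_{t_J}(v)$ its *center*.

Given $u\in\operatorname{supp}\nu$ and $t$, choose a cell with $\|v-v_t(u)\|\le\delta$ and $t\in J$. Then

$$\|u-U_{t_J}(v)\|\le\|U_t(v_t(u))-U_t(v)\|+\|U_t(v)-U_{t_J}(v)\|\le C_1\delta.$$

Thus the intervals of the cells centered within $C_1\delta$ of $u$ cover $(0,t_0]$. For any such cell and any $s\in J$,

$$\|z_s(u)-Z_s(v)\|\le\|u-U_s(v)\|/\eta\le C\delta.$$

So $z(u)$ has diameter at most $C_2\delta$ on $J$, where we may assume $C_2\ge1$.

Take $\delta=\varepsilon/C_2$. In a system of jumps larger than $\varepsilon$, two upper endpoints cannot lie in the same such $J$, because $J$ would then contain a whole jump. Hence $N_\varepsilon(z(u))$ is at most the number of cells centered within $C_1\delta$ of $u$. Integration gives

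$$\int N_\varepsilon(z(u))\,d\nu\le C\delta^{-d-p_k}(C_1\delta)^\sigma,$$

which is the first assertion.

By (2.2), $V_q(z(u))<\infty$ for $\nu$-almost every $u$ whenever $\sigma>d+p_k-q$. Frostman's lemma [12, Theorem 8.8] states that a Borel subset of $\mathbb R^d$ of dimension greater than $\sigma$ carries a nonzero compactly supported measure with the required growth. This proves the dimension bound. If $d+p_k-q<0$, take $\sigma=0$ and any Dirac measure. □

**Lemma 2.7** *Let $G$ be $L$-Lipschitz and $q>2$. A $G$-chain $z_1,\dots,z_n$ with $q$-variation at most $V$ satisfies*

$$\sum_{i<n}\big(\langle Gz_i,z_{i+1}-z_i\rangle+\|z_{i+1}-z_i\|^2\big)\le\langle Gz_1,z_n-z_1\rangle+C_{q,L}V^2n^{1-2/q}.$$

*Proof* Hölder's inequality bounds the squared norms. For $a_{ij}=\langle Gz_i,z_j-z_i\rangle$, we have

$$a_{ij}+a_{jl}-a_{il}=\langle Gz_j-Gz_i,z_l-z_j\rangle.$$

In a subchain with $r$ interior points, some interior point has adjacent increments whose lengths have product at most $V^2r^{-2/q}$. Removing it lowers the sum of consecutive $a_{ij}$ by at most $LV^2r^{-2/q}$. Remove all interior points in this way and sum over $r$. □

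## 3 Main results

We work under the following conditions.

**Condition 3.1** $\varphi$ is convex and lower semicontinuous, $\Theta$ satisfies (H1)–(H5), and $R$ is maximal monotone.

**Condition 3.2** $F$ is bounded and linear with $\langle Fx,x\rangle\ge\rho\|x\|^2$, and $f$ is a $\tau$-contraction. Moreover, $\gamma>0$ and $\gamma\tau<\rho$.

**Condition 3.3** $A,B:H\to H$ are $\alpha$- and $\beta$-inverse strongly monotone, respectively, with $0<\lambda<2\alpha$ and $0<\mu<2\beta$.

**Condition 3.4** $\Omega=EP\cap I(A,R)\ne\emptyset$.

By Lemmas 2.1 and 2.2, $T$ is averaged and $\operatorname{Fix}T=\Omega$. Put

$$M=I-T,\qquad\eta=\rho-\gamma\tau,\qquad L=\|F\|+\gamma\tau,\qquad t_0=\eta/L^2.$$

Then $M$ is monotone, and $G=F-\gamma f$ is $\eta$-strongly monotone and $L$-Lipschitz. The three theorems below use Condition 3.2 only through these two properties of $G$.

If $G$ is $C^1$ in the Fréchet sense, write $G'(x)=\mathsf S_x+\mathsf K_x$, with $\mathsf S_x\ge\eta I$ self-adjoint and $\mathsf K_x$ skew-adjoint. Define

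$$\kappa(x)=\big\|\mathsf S_x^{-1/2}\mathsf K_x\mathsf S_x^{-1/2}\big\|_{\rm ess},\qquad p(x)=\frac{\pi}{\operatorname{arccot}\kappa(x)}\in[2,\infty).\tag{3.1}$$

Here $\|\cdot\|_{\rm ess}$ is the distance to the finite-rank operators. Both functions are continuous.

We begin with the implicit scheme.

**Algorithm 3.1** For $0<t\le t_0$, let $x_t=x_t(u)$ be the fixed point of $(I-tG_u)T$, which is a contraction by (2.4).

**Theorem 3.2** *For every $u$, the net $\{x_t(u)\}$ converges strongly to $\tilde x(u)$ as $t\to0$. Moreover:*

(a) *Let $G$ have an $(E,k)$-splitting, and let $d,\sigma,\nu$ be as in Lemma 2.6. Then*

$$\int N_\varepsilon(\{x_t(u)\})\,d\nu(u)\le C\varepsilon^{-(p_k+d-\sigma)},\qquad0<\varepsilon\le1.\tag{3.2}$$

*The constant depends on the feasibility problem only through a bound on $\operatorname{dist}(0,\Omega)$. For $q>p_k$, the loads with $V_q(\{x_t(u)\})=\infty$ form a set of Hausdorff dimension at most $d+p_k-q$ in each translate of $E$. There are none if $q>d+p_k$.*

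(b) *If $H$ is separable, then for almost every $u$,*

$$V_q(\{x_t(u)\})<\infty,\quad\forall q>\pi/\arccos k_*(G).$$

(c) *If $H$ is separable and $G$ is $C^1$, then for almost every $u$,*

$$V_q(\{x_t(u)\})<\infty,\quad\forall q>p(\tilde x(u)).$$

**Remark 3.3** Suppose that $F$ is self-adjoint. Taking $g=\gamma P_Ef$ and $W=\rho^{-1/2}I$ shows that

$$k_*(G)\le\gamma\tau_{\rm ess}/\rho,\qquad\tau_{\rm ess}:=\inf_{\dim E<\infty}\operatorname{Lip}\big((I-P_E)f\big)\le\tau.$$

Thus only the essential contraction constant enters (b).

If $f$ takes values in a $d$-dimensional subspace $E$, then $k=0$. The mean number of $\varepsilon$-fluctuations over a ball of loads in $E$ is then $O(\varepsilon^{-2})$, and every single load has $O(\varepsilon^{-d-2})$ fluctuations. Neither exponent depends on $\gamma\tau/\rho$. The same holds for every $G$ on $\mathbb R^d$, with $G_0=I$.

*Proof of Theorem 3.2* For $x^*\in\Omega$, (2.4) gives

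$$\|x_t-x^*\|\le\frac2\eta\|G_ux^*\|,\qquad\|x_t(u)-x_t(u')\|\le\frac2\eta\|u-u'\|,\qquad\|x_t-x_s\|\le C\frac{|t-s|}t.\tag{3.3}$$

Since $Mx_t+tG_uTx_t=0$, we have $\|Mx_t\|\le Ct$ and $x_t=z_t(u+Gx_t-GTx_t)$. By (2.6), the difference $e_t=x_t-z_t(u)$ satisfies $\|e_t\|\le Ct$. Convergence follows from Lemma 2.5.

By (2.7) and (3.3), the local Lipschitz constant of $e$ at $t$ is at most $C/t$. Hence (2.3) shows that $\|e_t\|e_t$ is Lipschitz on $(0,t_0]$, and

$$V_2(\{x_t(u)-z_t(u)\})\le C\tag{3.4}$$

uniformly for bounded $u$. Part (a) follows from (2.1) and Lemma 2.6. The feasibility problem has entered the constants only through $\|x^*\|$. By (3.4), it suffices to prove (b) and (c) for $z(u)$.

(b) Fix $q>\pi/\arccos k_*(G)$ and an $(E,k)$-splitting $G=G_0-g$ with $p_k<q$. Let $\mathbb P$ be a nondegenerate Gaussian measure. Let $E_n$ be spanned by the first $n$ vectors of an orthonormal eigenbasis of its covariance, with $E_n=H$ eventually if $\dim H<\infty$. Then $\|(I-P_{E_n})P_E\|\to0$. For large $n$,

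$$G=\big(G_0-(I-P_{E_n})g\big)-P_{E_n}g$$

is therefore an $(E_n,k')$-splitting with $p_{k'}<q$.

By Lemma 2.6, the Borel set $\{u:V_q(z(u))=\infty\}$ is Lebesgue null in every translate of $E_n$. The measure $\mathbb P$ is the product of an absolutely continuous measure on $E_n$ and a measure on $E_n^\perp$. So this set is $\mathbb P$-null by Fubini's theorem. Taking the union over rational $q$ proves (b). The argument applies to the path of any strongly monotone Lipschitz operator.

(c) Fix a rational $q$ and a point $w$ with $p(w)<q$. Put $\Lambda=G'(w)$ and $W=\mathsf S_w^{-1/2}$. Choose $\theta\in(0,\pi/2)$ with

$$\tan\theta>\kappa(w),\qquad p_{\sin\theta}=\frac\pi{\pi/2-\theta}<q.$$

Write $W\Lambda W=I+K_1+K_2$, where $\|K_1\|\le\tan\theta$ and $K_2$ has finite rank. Taking skew parts, we may assume that both are skew-adjoint. Then $\cos^2\theta\,(I+K_1)=I-h$, where

$$\|hx\|^2=\sin^4\theta\,\|x\|^2+\cos^4\theta\,\|K_1x\|^2\le\sin^2\theta\,\|x\|^2.$$

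So $\Lambda$ differs by a finite-rank operator from an operator of class $\sin\theta$.

For a closed ball $D$ centered at $w$, put $\widetilde G=\Lambda+(G-\Lambda)\circ P_D$. This operator equals $G$ on $D$. The Lipschitz constant of its second term tends to zero with the radius. For a small ball, $\widetilde G$ is thus strongly monotone and $\pi/\arccos k_*(\widetilde G)<q$. By (b), its path has finite $q$-variation for almost every $u$.

If $\tilde x(u)\in\operatorname{int}D$, then $z_t(u)\in D$ for small $t$, so the paths of $G$ and $\widetilde G$ coincide for those $t$. Away from $t=0$, the path is Lipschitz. Hence $V_q(z(u))<\infty$ for almost every $u$ with $\tilde x(u)\in\operatorname{int}D$. Countably many such open balls cover $\{w:p(w)<q\}$. A union over these balls and over rational $q$ finishes the proof. □

We turn to the explicit scheme.

**Algorithm 3.4** Fix $x_0\in H$ and put $x_{n+1}=(I-\alpha_nG_u)Tx_n$, where $\alpha_n\in[0,1]$ and

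$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{C1}$$

Given integers $\ell_0<\ell_1<\cdots$, define the *block variation* by

$$O_q(\{x_n\})^q=\sup_{j_0<j_1<\cdots}\ \sum_l\big(\operatorname{diam}\{x_n:\ell_{j_l}\le n\le\ell_{j_{l+1}}\}\big)^q.$$

Clearly $O_q\le V_q$.

**Theorem 3.5** *For every $u$, the sequence $\{x_n(u)\}$ converges strongly to $\tilde x(u)$. Moreover:*

(a) *There is a sequence $\{\ell_j\}$, depending only on $\{\alpha_n\}$, $\eta$ and $L$, such that for $2\le q<q'$,*

$$V_q(\{x_t(u)\})<\infty\quad\Longrightarrow\quad O_{q'}(\{x_n(u)\})<\infty.$$

*In particular, Theorem 3.2(b), (c) hold for the block variation of the explicit scheme.*

(b) *If $\alpha_n=c(n+1)^{-b}$ with $0<c\le1$ and $0<b<1$, then all of Theorem 3.2 holds with $\{x_n\}$ in place of $\{x_t\}$. The constants may also depend on $x_0$, $b$ and $c$.*

*Proof* Choose $n_0\ge1$ with $\alpha_n\le t_0$ for $n\ge n_0$. For such $n$ and $x^*\in\Omega$,

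$$\|x_{n+1}-x^*\|\le(1-\eta\alpha_n/2)\|x_n-x^*\|+\alpha_n\|G_ux^*\|.$$

Thus $\{x_n\}$ is bounded. The same recursion for two loads shows that the maps $u\mapsto x_n(u)$ are uniformly Lipschitz.

(a) Put $y_n=Tx_n$. The numbers $\|MT^mx\|$ are nonincreasing in $m$, so Lemma 2.2 gives $\|MT^mx\|\le C\|x-x^*\|(m+1)^{-1/2}$. Also, $\|x_n-T^mx_{n-m}\|\le C\sum_{i=n-m}^{n-1}\alpha_i$. Therefore $\|My_n\|\le\|Mx_n\|\le C\delta_n$, where

$$\delta_n=\alpha_n+\min_{0\le m\le n}\Big((m+1)^{-1/2}+\sum_{i=n-m}^{n-1}\alpha_i\Big)\to0.$$

For $0<s<t\le t_0$, put

$$\omega(t,s)^2=\langle G_uz_t,z_s-z_t\rangle+\|z_s-z_t\|^2.$$

Both terms are nonnegative by (2.7). Monotonicity of $M$ gives $\langle G_uz_t,y_n-z_t\rangle\ge-C\delta_n/t$. Consequently,

$$\begin{aligned}\langle G_uy_n,y_n-z_s\rangle={}&\langle Gy_n-Gz_s,y_n-z_s\rangle+\langle Gz_s-Gz_t,y_n-z_s\rangle\\&+\langle G_uz_t,y_n-z_t\rangle-\langle G_uz_t,z_s-z_t\rangle\\ \ge{}&\tfrac\eta2\|y_n-z_s\|^2-C\big(\omega(t,s)^2+\delta_n/t\big).\end{aligned}$$

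Since $\|Tz_s-z_s\|\le Cs$, we have $\|y_n-z_s\|^2\le\|x_n-z_s\|^2+Cs$. Expanding $x_{n+1}=y_n-\alpha_nG_uy_n$ gives, for $n\ge n_0$,

$$\|x_{n+1}-z_s\|^2\le(1-\eta\alpha_n)\|x_n-z_s\|^2+C\alpha_n\big(\omega(t,s)^2+\delta_n/t\big)+Cs.$$

Define $\chi_{n_0}=1$ and $\chi_{n+1}=(1-\eta\alpha_n)\chi_n+\eta\alpha_n\delta_n$. Then $\chi_n\to0$ by (C1), and induction yields

$$\|x_n-z_s\|^2\le C\big(\omega(t,s)^2+\chi_n/t+ns\big).\tag{3.5}$$

Letting $s\to0$, then $n\to\infty$, and then $t\to0$ proves convergence.

Starting from $r_0=t_0$, choose increasing integers $\ell_j\ge n_0$ and numbers $r_j$ so that

$$\sup_{n\ge\ell_j}\chi_n\le4^{-j}r_j,\qquad r_{j+1}=\min\{r_j/2,\ 4^{-j}/\ell_j\}.$$

For $i<j$, (3.5) gives

$$\operatorname{diam}\{x_n:\ell_i\le n\le\ell_j\}\le C\big(\omega(r_i,r_{j+1})+2^{-i}\big).\tag{3.6}$$

Suppose that $V_q(\{x_t\})<\infty$. Increasing $q$ slightly, we may assume $2<q<q'$. By (3.4) and Lemma 2.7, the sum of $\omega^2$ over any $N$ intervals with disjoint interiors is at most $CN^{1-2/q}$. In any such system, the $N$th largest value of $\omega$ is therefore at most $CN^{-1/q}$, and so $\sum\omega^{q'}\le C$.

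The intervals $[r_{j_{l+1}+1},r_{j_l}]$ form two such systems, according to the parity of $l$. Summing the $q'$th powers of (3.6) proves (a).

(b) Let $\hat x_n$ be the value of the implicit net at $t=\min\{\alpha_n,t_0\}$, and put $e_n=x_n-\hat x_n$. By (3.3), $\|\hat x_{n+1}-\hat x_n\|\le C/n$. For $n\ge n_0$, (2.4) gives

$$\|e_{n+1}\|\le(1-\eta\alpha_n/2)\|e_n\|+C\alpha_nn^{b-1},$$

$$\|x_{n+2}-x_{n+1}\|\le(1-\eta\alpha_n/2)\|x_{n+1}-x_n\|+C\alpha_nn^{-1}.$$

Since $1/n=o(\alpha_n)$, induction gives $\|e_n\|\le Cn^{b-1}$ and $\|x_{n+1}-x_n\|\le C/n$. By (2.3),

$$V_2(\{e_n\})^2\le C+C\sum_{n\ge1}n^{b-2}<\infty,$$

uniformly for bounded $u$. The sequence $\{\hat x_n\}$ samples the net monotonically, so (2.1) transfers all the estimates. □

The next theorem shows that the exponent (3.1) cannot be lowered for any $C^1$ operator in infinite dimensions. We call a feasibility problem *elementary* if $\Theta=0$, $\varphi=0$, $B=R=0$, $\lambda=1$ and $A$ is $1$-inverse strongly monotone. In that case $T=I-A$ and $\Omega=A^{-1}0$.

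**Theorem 3.6** *Let $H$ be separable and infinite-dimensional, and let $G$ be $C^1$. Fix a nonempty open set $\mathcal O$, a $\sigma$-compact set $\mathcal K$ of loads, a point $x_0$, and steps satisfying* (C1). *There is an elementary problem with $\Omega=\{\tilde x\}\subset\mathcal O$ such that*

$$V_q(\{x_t(u)\})=O_q(\{x_n(u)\})=V_q(\{x_n(u)\})=\infty$$

*for all $u\in\mathcal K$ and $1\le q<p(\tilde x)$.*

**Remark 3.7** Every Borel probability measure on $H$ is carried by a $\sigma$-compact set. So no distribution of the load, fixed before the feasibility problem, guarantees a smaller exponent. For a nondegenerate Gaussian load, Theorems 3.2(c) and 3.6 give a problem on which

$$\inf\{q:V_q(\{x_t(u)\})<\infty\}=p(\tilde x)\quad\text{almost surely.}$$

The proof uses two lemmas. The first makes the schemes follow a prescribed chain.

**Lemma 3.8** *Let $H$ be any real Hilbert space, let $v_j\to\tilde x$, and let $\mathcal K_j$ be compact sets with*

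$$\langle G_uv_j,v_i-v_j\rangle\ge0,\qquad i>j,\ u\in\mathcal K_j.$$

*There are an elementary problem with $\Omega=\{\tilde x\}$, numbers $t_j\downarrow0$ and a subsequence $\{n_j\}$ of $\{\ell_j\}$ such that $x_{t_j}(u)$ and $x_{n_j}(u)$ lie within $2^{-j}$ of $v_j$ for all $u\in\mathcal K_j$.*

*Proof* Put $D_j=\overline{\operatorname{conv}}\{v_i:i\ge j\}$. Then $\bigcap_jD_j=\{\tilde x\}$, and $v_j$ solves the variational inequality for $G_u$ on $D_j$ when $u\in\mathcal K_j$. We shall choose $c_1=1/2$ and $0<c_{j+1}\le c_j/2$, and put

$$A=\sum_{i\ge1}c_i(I-P_{D_i}),\qquad T_j=I-\sum_{i\le j}c_i(I-P_{D_i}).$$

These mappings are firmly nonexpansive, being convex combinations of firmly nonexpansive mappings. The inequality $\langle x-P_{D_i}x,x-\tilde x\rangle\ge\|x-P_{D_i}x\|^2$ shows that $A^{-1}0=\{\tilde x\}$ and $\operatorname{Fix}T_j=D_j$.

Suppose that $c_1,\dots,c_j$ have been chosen. Both schemes for $T_j$ converge to $v_j$ when $u\in\mathcal K_j$. The convergence is uniform on $\mathcal K_j$, since the schemes are uniformly Lipschitz in $u$. Choose $t_j<t_{j-1}/2$, and $n_j$ in $\{\ell_i\}$ beyond the preceding choices, at which both errors are at most $2^{-j-1}$.

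Whatever the later weights are,

$$\|Tx-T_jx\|\le2c_{j+1}\|x-\tilde x\|.$$

The contraction estimate at $t_j$, and induction over the first $n_j$ steps, show that replacing $T_j$ by $T$ changes the two selected points by at most $C_jc_{j+1}$. Here $C_j$ is independent of the later weights and of $u\in\mathcal K_j$. Choose $c_{j+1}$ with $C_jc_{j+1}\le2^{-j-1}$. □

The chains will be built from a model curve. Complex inner products $(\cdot,\cdot)$ are linear in the first variable, and $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. For $0<\vartheta<\pi/2$ and $a=2\vartheta/\pi$, define

$$Y(s)(\xi)=e^{\mathrm is\xi}-1\quad\text{in }L^2\Big((0,\infty),\frac{a\,d\xi}{\Gamma(1-a)\xi^{1+a}};\mathbb C\Big).\tag{3.7}$$

The integral of $1-e^{-z\xi}$ against this measure is $z^a$ for $\operatorname{Re}z\ge0$. Hence, for $0\le t<s$,

$$\begin{aligned}\|Y(s)-Y(t)\|^2&=2\cos\vartheta\,(s-t)^a,\\ (Y(t),Y(s)-Y(t))&=-e^{\mathrm i\vartheta}\big(t^a+(s-t)^a-s^a\big).\end{aligned}\tag{3.8}$$

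**Lemma 3.9** *Let $H$ and $G$ be as in Theorem 3.6. Let $\mathcal U$ be a neighborhood of a point $w$, let $\mathcal K$ be compact, and let $1\le q<p(w)$. There are $v_1,\dots,v_{N+1}\in\mathcal U$ such that*

$$\sum_{i<N}\|v_{i+1}-v_i\|^q\ge1,\qquad\langle G_uv_i,v_j-v_i\rangle>0\quad(i<j,\ u\in\mathcal K).$$

*Proof* Put $\kappa=\kappa(w)$. If $q\ge2$, choose $\operatorname{arccot}\kappa<\vartheta<\pi/q$, take the curve (3.7), and put $\zeta=-e^{\mathrm i\vartheta}$. If $q<2$, take $Y(s)=(\mathbf 1_{[0,s]},s)\in L^2(0,2)\oplus\mathbb C$, with $a=1$ and $\zeta=1$.

In both cases $aq<2$ and $\operatorname{Re}((1+\mathrm i\kappa)\zeta)>0$. The curve is bounded on $[1,2]$, and for some $c>0$ and all $1\le t<s\le2$,

$$\|Y(s)-Y(t)\|\ge c(s-t)^{a/2},\qquad(Y(t),Y(s)-Y(t))\in\zeta\cdot(0,\infty).\tag{3.9}$$

Fix $\epsilon>0$ with $3\epsilon<\operatorname{Re}((1+\mathrm i\kappa)\zeta)$, and with $\epsilon<\kappa$ if $\kappa>0$.

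Put $W=\mathsf S_w^{-1/2}$ and $K=W\mathsf K_wW$. The spectral subspace $X$ of $|K|$ for $[\kappa-\epsilon,\kappa+\epsilon]$ is infinite-dimensional and invariant under $K$. If $\kappa>0$, make $X$ a complex Hilbert space by letting $\mathrm i$ act as $K|K|^{-1}$. If $\kappa=0$, use any orthogonal complex structure. In either case, $\|Ky-\mathrm i\kappa y\|\le\epsilon\|y\|$ on $X$.

The map $\Phi(y)=W(G(w+Wy)-Gw)$ has derivative $I+K$ at zero. So there is $r>0$ such that

$$w+Wy\in\mathcal U,\qquad\|\Phi(y)-(1+\mathrm i\kappa)y\|\le2\epsilon\|y\|\qquad(y\in X,\ \|y\|\le r).\tag{3.10}$$

Rescale $Y$ so that $\|Y\|\le r$ on $[1,2]$. Put $Y_i=Y(1+(i-1)/N)$ for $1\le i\le N+1$. Since $aq<2$, we can fix $N$ with

$$\sum_{i<N}\|Y_{i+1}-Y_i\|^q\ge\|W^{-1}\|^q.$$

By (3.9), for $i<j$ we can write

$$Y_j-Y_i=b_{ij}\bar\zeta Y_i+Y_{ij},\qquad b_{ij}>0,\quad(Y_{ij},Y_i)=0.$$

Let $\delta=\epsilon\min_{i<j}b_{ij}\|Y_i\|^2>0$. The set $\{WG_uw:u\in\mathcal K\}$ is compact. Taking orthogonal complements to a fine finite net of it, we obtain a complex subspace $X_1\subset X$ of finite codimension with

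$$|\langle WG_uw,y\rangle|\le\delta/3\qquad(u\in\mathcal K,\ y\in X_1,\ \|y\|\le2r).$$

Let $U$ be a uniformly distributed complex linear isometry from the span of the $Y_i$ into an $n$-dimensional complex subspace of $X_1$. Put $y_i=UY_i$ and $v_i=w+Wy_i$. These points lie in $\mathcal U$ and have the required sum of increments. Moreover,

$$\langle G_uv_i,v_j-v_i\rangle=b_{ij}\langle\Phi(y_i),\bar\zeta y_i\rangle+\langle WG_uw,y_j-y_i\rangle+\langle\Phi(y_i),UY_{ij}\rangle.$$

The first term is at least $\delta$ by (3.10), and the second is at least $-\delta/3$.

Conditionally on $y_i$, the vector $UY_{ij}$ is uniform on a sphere of radius at most $2r$ in a real space of dimension $2n-2$. The third term therefore has second moment at most $C/(n-1)$. The number of pairs is fixed, so for large $n$ Chebyshev's inequality provides a $U$ for which all third terms have modulus less than $\delta/3$. This $U$ gives the required points. □

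*Proof of Theorem 3.6* Write $\mathcal K$ as an increasing union of compact sets $\mathcal K^l$. We construct nested closed balls $\mathcal B_l\subset\mathcal O$ with centers $w_l$ and radii at most $2^{-l}$, starting from any such $\mathcal B_1$.

Given $\mathcal B_l$, apply Lemma 3.9 to its interior, with $w=w_l$, the set $\mathcal K^l$ and $q_l=p(w_l)-1/l$. Call the first $N$ points the $l$th group, and let $w_{l+1}$ be the last point. By strictness and compactness, we can choose $\mathcal B_{l+1}\subset\mathcal B_l$ so small that

$$\langle G_uv,x-v\rangle>0$$

for all $v$ in the $l$th group, $x\in\mathcal B_{l+1}$ and $u\in\mathcal K^l$.

Concatenate the groups into one sequence $\{v_j\}$. It converges to a point $\tilde x\in\mathcal O$, and $q_l\to p(\tilde x)$. Let $1\le q<p(\tilde x)$. All increments are at most $1$, so every sufficiently late group contributes at least $1$ to $\sum_j\|v_{j+1}-v_j\|^q$. This sum therefore diverges.

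Apply Lemma 3.8, with $\mathcal K_j=\mathcal K^l$ for $j$ in the $l$th group. For each $u\in\mathcal K$, the sequences $\{x_{t_j}(u)\}$ and $\{x_{n_j}(u)\}$ differ from $\{v_j\}$ by summable sequences. The $q$th powers of their increments thus have divergent sums, which proves the theorem. □

Finally, "almost every" cannot be replaced by "every" in Theorem 3.2(b), (c). In finite dimensions both statements have threshold $2$, but a single load can be arbitrarily worse as the example varies.

**Proposition 3.10** *For every $q\ge2$, there are a finite-dimensional space $H$, a linear $G$ satisfying Condition 3.2, and an elementary problem such that*

$$V_q(\{x_t(0)\})=O_q(\{x_n(0)\})=\infty.$$

*Proof* Choose $0<\vartheta<\pi/q$ and $\kappa>\cot\vartheta$, and put $\Lambda=1+\mathrm i\kappa$. With the curve (3.7), let $Y_j=Y(1+j/N)$ for $1\le j\le N$, and let $X$ be their complex span. On $H=X\oplus\mathbb R$, define $G(x,y)=(\Lambda x,y)$. Condition 3.2 holds with $\gamma=\rho=1+\kappa^2$, $F=\rho I$ and $f=I-G/\gamma$.

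For $t\ge1$ and $0<h\le1$, we have $t^a+h^a-(t+h)^a\ge(1-a)h^a$. So (3.8) gives, with $c>0$ independent of $N$,

$$\|Y_j\|\le2,\qquad\langle\Lambda Y_i,Y_j-Y_i\rangle\ge c\|Y_j-Y_i\|^2\quad(i<j).$$

For $P=(x,\theta)$, $P'=(x',\theta')$ and $0<r\le1/2$, define

$$\Delta(P,P')=\langle\Lambda x,x'-x\rangle+\theta'-\theta,\qquad\Sigma_jP=\big(Y_j+rx,\ r^2\theta-r\langle\Lambda Y_j,x\rangle\big).$$

The maps $\Sigma_j$ preserve $\mathcal D=\{\|x\|\le4,\ |\theta|\le8|\Lambda|\}$, and

$$\begin{aligned}\Delta(\Sigma_iP,\Sigma_jP')={}&\langle\Lambda Y_i,Y_j-Y_i\rangle+r\langle\Lambda x,Y_j-Y_i\rangle\\&-r\langle\Lambda(Y_j-Y_i),x'\rangle+r^2\Delta(P,P').\end{aligned}\tag{3.11}$$

Take $r=c_1N^{-a/2}$, with $c_1$ small and independent of $N$. For $i<j$ and $P,P'\in\mathcal D$, the quantity (3.11) is then at least $\frac c2\|Y_j-Y_i\|^2$. The first coordinates of $\Sigma_iP$ and $\Sigma_jP'$ differ by at most $2\|Y_j-Y_i\|$. Since $aq<2$, we can fix $N\ge2$ with $Nr^q>1$.

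To a word $j_1\dots j_n$, associate the point $\Sigma_{j_1}\cdots\Sigma_{j_n}(0,0)$. For $l=1,2,\dots$, list in lexicographic order all words consisting of $l$ letters $N$, one letter $1$, and $m_l$ arbitrary letters. No listed word is a prefix of another. Removing common prefixes by (3.11) with $i=j$, we obtain

$$\Delta(P,P')\ge\frac c8\|x'-x\|^2$$

whenever $P$ precedes $P'$. Since $\Delta$ is bounded on $\mathcal D\times\mathcal D$, this also gives $|\theta'-\theta|\le C\Delta(P,P')^{1/2}$.

The listed points converge, because the linear part of $\Sigma_N$ has spectral radius $r<1$. The $l$th group contains $(N-1)N^{m_l-1}$ consecutive pairs whose first coordinates differ by $r^{l+m_l}\|Y_2-Y_1\|$. Choose $m_l$ so large that the $q$th powers of these distances sum to at least $1$.

For small $\epsilon>0$, replace $P=(x,\theta)$ by $v=(\epsilon x,y)$, where $y=\sqrt{1+2\epsilon^2\theta}$. If $P$ precedes $P'$, then

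$$\langle Gv,v'-v\rangle=\epsilon^2\Delta(P,P')-\tfrac12(y'-y)^2\ge(\epsilon^2-C\epsilon^4)\Delta(P,P')\ge0.$$

We have obtained a convergent $G$-chain whose increments are not $q$-summable. Lemma 3.8 with $\mathcal K_j=\{0\}$ completes the proof. □

**Remark 3.11** We do not decide the endpoint $q=p(\tilde x)$ or the sharpness of the dimension bound in Theorem 3.2(a). For steps satisfying only (C1), our upper estimates concern the block variation, not the full variation.

## References

1. Yao, Y, Kang, JI, Cho, YJ, Liou, YC: Composite schemes for variational inequalities over equilibrium problems and variational inclusions. J. Inequal. Appl. **2013**, 414 (2013)
2. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. North-Holland, Amsterdam (2001)
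3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
4. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
5. Suzuki, T: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99-106 (2007)
6. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881
7. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
8. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553-603 (2022)
9. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517
10. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981
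11. Jones, RL, Seeger, A, Wright, J: Strong variational and jump inequalities in harmonic analysis. Trans. Am. Math. Soc. **360**, 6711-6742 (2008)
12. Mattila, P: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
13. Young, LC: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251-282 (1936)
14. von Neumann, J, Schoenberg, IJ: Fourier integrals and metric geometry. Trans. Am. Math. Soc. **50**, 226-251 (1941)
15. Antonelli, G, Young, R: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
16. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. **12**, 1401-1432 (2008)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
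18. Phelps, RR: Gaussian null sets and differentiability of Lipschitz map on Banach spaces. Pac. J. Math. **77**, 523-531 (1978)
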